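# Reading the long memory of a superposed CIR process from a short record

Claude

*Autonomous unpublished manuscript*

**Abstract**

The superposition of jump Cox–Ingersoll–Ross (supJCIR) processes is a long-memory model for water quality whose robustified Orlicz risks have closed forms. We ask whether its memory can be learned from a record of fixed length. We treat the stationary process with compound Poisson jumps of exponential size, or without jumps. If the law of the reversion speeds has no atoms and has an exponential moment, then an arbitrarily short continuous record determines this law up to scale. For gamma-distributed speeds, parameters in a compact set, and $n$ equally spaced noise-free samples, we show that the accuracy attainable for the memory exponent changes at the Feller threshold. When the Feller index exceeds one, the minimax error is $\exp(-\Theta(\sqrt{\log n\log\log n}))$. When it is below one, some power of $n$ is attained with any prescribed probability less than one, but no fixed power is attained with probability tending to one. The same rates hold for finite stationary Orlicz risks when the volatility and jump parameters are known.

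**Keywords**

long-memory processes; superposition; Orlicz risks; fixed-domain asymptotics; minimax rate; Feller condition

## 1. Introduction

### 1.1 Problem background

Many water quality records have autocorrelations that decay like a power of the lag. Such decay can be produced by adding independent processes with different reversion speeds [1,2]. Yoshioka and Yoshioka [3] applied this construction to CIR processes with jumps and obtained robustified dynamic Orlicz risks in closed form. Their formulas have two inputs that are not measured: the division of the current concentration among the speeds, and the law of the speeds. They fitted the latter to about thirty years of weekly data.

It is natural to ask whether a dense record can replace a long one. One expects not, because long memory concerns large lags. The moment estimators for superpositions in [4,5] need a growing time span. For Gaussian processes with generalized Cauchy covariances, a class that contains the covariance used in [3], different decay exponents can give equivalent laws on a bounded interval [6].

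Two known mechanisms point the other way. First, quadratic variations can reveal hidden states, as in finite-dimensional affine models [7] and in filtering with signal-dependent noise [8]. The first iterate, the volatility of volatility, can be estimated from discrete data [9]. Second, the intercept of a single CIR process is identified in finite time if the path reaches zero [10]. A related divergence of information occurs in rough square-root models [11]. These results do not cover infinitely many hidden factors. To our knowledge, no consistent fixed-window estimator of the memory exponent of the supJCIR process was known.

### 1.2 Objective and contributions

We determine what a record on a fixed window reveals about the supJCIR process, under the assumptions of **Section 2**.

- For a continuous record, we characterize when two models have mutually singular laws (**Proposition 1**).
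- For gamma speeds and $n$ noise-free samples, we estimate the memory exponent with error $\exp(-c\sqrt{\log n\log\log n})$. Above the Feller threshold, only the constant $c$ can be improved (**Proposition 2**).
- Below the threshold, the error is polynomial, with a power that depends on the confidence level (**Proposition 3**).

Both halves of **Proposition 2** involve a number of iterated quadratic variations that grows with $n$. The upper bound iterates the autocovariance correction of Zhou [12]. The lower bound uses a coupling with feedback controls that are removed by Girsanov's theorem, a device developed in, for example, [13]. Here the feedback gains are arranged along the Cholesky factor of a Hankel matrix, so that $N$ large factors shrink a perturbation of the record to a power of order $N$ of its size.

**Section 2** describes the model, and **Section 3** states the results. **Section 4** applies them to the models fitted in [3], and **Section 5** concludes. The proofs are in the **Appendices**.

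## 2. Stochastic model

### 2.1 One-dimensional model

The building block in [3] is

$$\mathrm dX_t=(a-rX_t)\,\mathrm dt+\sigma\sqrt{rX_t}\,\mathrm dB_t+\mathrm dL_t,\qquad a,r,\sigma>0 .$$

As in the application there, the subordinator $L$ has Lévy measure $\nu(\mathrm dz)=\mu\beta e^{-\beta z}\mathrm dz$, with $\mu\ge0$ and $\beta>0$. Put $\kappa=\sigma^{-2}$, and call $s=\sigma^2r$ the *speed*. Removing the two inputs leaves the Feller diffusion

$$\mathrm dw_t=-\kappa s w_t\,\mathrm dt+\sqrt{sw_t}\,\mathrm dB_t, \tag{1}$$

whose law from $w_0=x$ is denoted by $P_{s,x}$.

We use the following standard facts [14,15]. The sum of independent copies started from $x$ and $x'$ has law $P_{s,x+x'}$ (the branching property). Set

$$\lambda_s(t)=\frac{2\kappa}{e^{\kappa st}-1}\le\frac2{st},\qquad c_s(t)=\frac{1-e^{-\kappa st}}{2\kappa}. \tag{2}$$

Under $P_{s,x}$, the variable $w_t$ is a sum of a Poisson number, of mean $x\lambda_s(t)$, of independent exponential variables of mean $c_s(t)$. The excursion measure $\mathbb N_s=\lim_{x\downarrow0}x^{-1}P_{s,x}$ satisfies $\mathbb N_s(w_t>0)=\lambda_s(t)$. Given $w_t>0$, the excursion is exponential with mean $c_s(t)$ at time $t$ and then follows (1).

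### 2.2 The superposed model

Let $\pi$ be the law of $r$. Throughout, $\pi$ has no atoms, has an exponential moment, and satisfies $R=\int r^{-1}\pi(\mathrm dr)<\infty$. Let $m$ be $a$ times the law of $\sigma^2r$. We write $m(f)=\int f(s)\,m(\mathrm ds)$, and similarly for other measures.

Take a Poisson random measure of *families* $(u,s,w)$, with birth time $u\in\mathbb R$ and intensity

$$\mathrm du\;m(\mathrm ds)\Big[\mathbb N_s(\mathrm dw)+a^{-1}\!\int\nu(\mathrm dz)P_{s,z}(\mathrm dw)\Big].$$

Families from the second term are *jump families*. Let $X_t$ be the measure that puts mass $w_{t-u}$ at $s$ for each family with $u\le t$. Then $Y_t=X_t(1)$ is the stationary supJCIR process of [3], written in its excursion representation [14,16].

For each polynomial $f$,

$$X_t(f)=X_0(f)+\int_0^t\{m(f)-\kappa X_u(sf)\}\,\mathrm du+Z_t(f)+\text{jumps},\qquad \mathrm d\langle Z(f),Z(g)\rangle_t=X_t(sfg)\,\mathrm dt. \tag{3}$$

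Here $Z(f)$ is a continuous square-integrable martingale for the filtration $(\mathcal F_t)$ of $X$, and the jumps occur at rate $\mu$. For speeds in a compact subset of $(0,\infty)$, this is the usual martingale problem of a branching process with immigration [15,16]. The general case follows by summing over dyadic ranges of speeds in $L^2$.

Integrating over birth times shows that, at a fixed time, the speeds and masses of the living families form a Poisson process with intensity

$$s^{-1}m(\mathrm ds)\,\Pi(\mathrm dx),\qquad \Pi(\mathrm dx)=2x^{-1}e^{-2\kappa x}\mathrm dx+\Pi_J(\mathrm dx), \tag{4}$$

where $\Pi_J(\mathrm dx)=a^{-1}\int\nu(\mathrm dz)\int_0^\infty P_{1,z}(w_t\in\mathrm dx)\,\mathrm dt$ on $(0,\infty)$. The measure $\Pi_J$ is finite, because $\int_0^\infty(1\wedge z\lambda_1(t))\,\mathrm dt\le1+Cz$. It has an exponential moment, because $P_{1,z}[e^{pw_t}]\le\exp(2pze^{-\kappa t})$ for $0<p\le\kappa$. In particular,

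$$\int(1\wedge px)\,\Pi(\mathrm dx)\le C(1+\log^+p),\qquad p>0. \tag{5}$$

The *Feller index* is

$$F=2m(s^{-1})=2aR/\sigma^2 .$$

In the *gamma model* of [3], $\pi$ has shape $\omega>1$ and scale $\theta$, and the autocorrelation at lag $h$ is $(1+\theta h)^{1-\omega}$. We call $\omega$ the memory exponent. With $b=\sigma^2\theta$,

$$m(\mathrm ds)=\frac{a\,s^{\omega-1}e^{-s/b}}{\Gamma(\omega)b^\omega}\,\mathrm ds,\qquad m(s^j)=ab^j\frac{\Gamma(j+\omega)}{\Gamma(\omega)},\qquad F=\frac{2a}{b(\omega-1)}. \tag{6}$$

We take the upper and lower Orlicz risks to be defined by the closed forms in [3, Appendix C], and assume that they are finite. Each dynamic risk has the form $\Psi_t=\exp(X_t(\rho_t)+\tau_t)$, with deterministic $\rho_t$ and $\tau_t$. In the gamma model, each stationary risk $\Psi$ satisfies

$$\log\Psi=R(aI_1+I_2)=\frac{\sigma^2(aI_1+I_2)}{b(\omega-1)}. \tag{7}$$

The constants $I_1>0$ and $I_2\ge0$ depend only on $\sigma$, $\nu$ and the risk preferences.

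## 3. Information in a short record

We observe $Y$ on $[0,1]$. Any other window reduces to this one by a change of time unit, which leaves $\omega$ and $F$ unchanged.

### 3.1 Continuous record

***Proposition 1***

*(a) For each $t$ and each $\varepsilon>0$, both $X_t$ and $m$ are almost surely determined by $(Y_u)_{t-\varepsilon\le u\le t}$.*

*(b) Two models as in **Section 2** give mutually singular laws to $(Y_t)_{0\le t\le1}$ if and only if their measures $m$ differ.*

The proof is in **Appendix A**.

***Remark 1*** In the gamma model, a short record identifies $a$, $\omega$ and $\sigma^2\theta$. It does not separate $\sigma$ from $\theta$. If all parameters are known, the dynamic Orlicz risks are functions of the observed path.

***Remark 2*** No absolutely continuous change of measure turns $Y$ into a supJCIR process with another value of $a$ or $\omega$. A misspecification of either parameter therefore has infinite Kullback–Leibler divergence on every window, even when only $Y$ is considered.

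### 3.2 Discrete record above the Feller threshold

From now on we use the gamma model. The parameters $\sigma,\mu,\beta$ are fixed, and $(a,b,\omega)$ ranges over a compact set $\mathcal K\subset(0,\infty)^2\times(1,\infty)$ with nonempty interior. The data are $Y_{1/n},Y_{2/n},\dots,Y_1$. Define

$$\mathcal R_n(\varepsilon)=\inf_{\hat\omega}\sup_{\mathcal K}\mathbb P(|\hat\omega-\omega|>\varepsilon),\qquad \Lambda_n=\sqrt{\log n\,\log\log n},$$

where the infimum is over all estimators. The following is our main result.

***Proposition 2***

*(a) There is $c>0$ such that $\mathcal R_n(e^{-c\Lambda_n})\to0$.*

*(b) If $F>1$ at some interior point of $\mathcal K$, there is $C<\infty$ such that $\liminf_n\mathcal R_n(e^{-C\Lambda_n})\ge1/2$.*

*Both statements also hold with either stationary Orlicz risk in place of $\omega$, when $\sigma$ and $\nu$ are known.*

### 3.3 Discrete record below the Feller threshold

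***Proposition 3***

*(a) If $F<1$ throughout $\mathcal K$, then $\lim_{\gamma\downarrow0}\limsup_n\mathcal R_n(n^{-\gamma})=0$.*

*(b) For every $\mathcal K$ as above and every $\gamma>0$, we have $\liminf_n\mathcal R_n(n^{-\gamma})>0$.*

*Both statements also hold with either stationary Orlicz risk in place of $\omega$, when $\sigma$ and $\nu$ are known.*

Parts (a) of **Propositions 2–3** are proved in **Appendices B–C**, and parts (b) in **Appendix D**.

***Remark 3*** The threshold arises as follows. Information about $m$ is carried by the numerous small families, and large families mask them. If $F>1$, many large families are present throughout the window. If $F<1$, there are exceptional times at which a bounded number of families carry almost all the mass, and their contribution can be cancelled. Exceptional times of this kind are known for the infinitely-many-alleles diffusion [17] and in random covering [18].

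## 4. Case study

We computed $F$ from the parameters reported for the Hii River in [3, Tables 1–3].

**Table 1.** Feller indices of the two benchmark models of [3].

| | $a$ | $\sigma$ | $\theta$ | $\omega$ | $F$ |
|---|---|---|---|---|---|
| Total nitrogen ($y=0.95$) | 0.253 | 0.276 | 0.715 | 1.62 | 15.0 |
| Sulfate ("Reduced") | 0.403 | 1.44 | 0.163 | 1.52 | 4.6 |

Both models fall under **Proposition 2(b)**. Within these models, increasingly frequent sampling during a single day would determine the memory exponent. However, the logarithm of the number of samples needed for accuracy $\varepsilon$ is of order $(\log\varepsilon^{-1})^2/\log\log\varepsilon^{-1}$, so the number grows faster than every power of $1/\varepsilon$. These are asymptotic statements, and we do not propose our estimators for field data.

## 5. Conclusions

A short continuous record of the supJCIR process determines its speed law up to scale. In the gamma model with $F>1$, the minimax error for the memory exponent from $n$ noise-free samples is $\exp(-\Theta(\Lambda_n))$. For $F<1$ it is polynomial at each fixed confidence level.

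We have not determined the constant in the exponent. At $F=1$, we obtain only the bounds in **Propositions 2(a) and 3(b)**. The rate results use the gamma form of $\pi$, which links fast speeds to slow ones, whereas **Proposition 1** does not. Measurement noise and jumps of infinite activity are not treated.

## Appendix A. Proof of Proposition 1

Write $M_j(t)=X_t(s^j)$, so that $M_0=Y$. By (3), the continuous part of the covariation of $M_i$ and $M_j$ is

$$\mathrm d[M_i,M_j]^c_t=M_{i+j+1}(t)\,\mathrm dt. \tag{8}$$

Each $M_j$ is càdlàg and almost surely continuous at a given time. Induction with $i=0$ therefore recovers every $M_j$ on the window from $Y$. By (4), $\mathbb E X_t(e^{cs})<\infty$ for some $c>0$, so the moments determine $X_t$.

Since $m$ has no atoms, distinct families have distinct speeds. By (4) and the law of large numbers for Poisson processes, for every interval $I$ with rational endpoints,

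$$\lim_{x\downarrow0}\frac{\#\{s\in I:X_t(\{s\})>x\}}{\log(1/x)}=2\int_I\frac{m(\mathrm ds)}s\quad\text{almost surely}.$$

This counting argument is classical for Dirichlet processes [19]. It proves (a).

Covariations are limits in probability along dyadic partitions. Given two models, we can choose subsequences along which all these limits hold almost surely under both laws. One measurable function of the path then returns $m$ under either law, so different measures $m$ give singular laws.

Conversely, let two models share $m$, and let $\kappa\le\kappa'$. In each model, with positive probability no jump family is alive during $[0,1]$. We may therefore assume that there are no jumps.

Record each family by its speed $s$ and its mass $w(t)$ at times $t\in[0,1]$. Girsanov's theorem for (1), together with the factor $e^{-2\kappa x}$ in (4), shows that the second intensity has density $e^{-U}$ with respect to the first, where

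$$U=(\kappa'-\kappa)\{w(0)+w(1)\}+\tfrac12(\kappa'^2-\kappa^2)\,s\int_0^1w(t)\,\mathrm dt\ge0 .$$

The function $U$ is integrable under the first intensity, since $\mathbb EM_0$ and $\mathbb EM_1$ are finite. Thus the first Poisson measure is distributed as the second plus an independent Poisson measure of finite intensity. The added measure is empty with positive probability, so the laws are not singular. ∎

## Appendix B. Recovery of many moments from samples

In **Appendices B–C** we delete the jump families born after time $0$. This changes the path on $[0,t]$ with probability at most $\mu t$, and it only decreases $X$. All bounds are uniform over $\mathcal K$.

***Lemma B1*** *Let $J=2^L\ge2$ and $n^{1/J}\ge64$. For each $j<J$ and each sampling time $t>4n^{-1/J}$, there is a function $\check M_j(t)$ of the samples up to time $t$ such that*

$$\|\check M_j(t)-M_j(t)\|_2\le J^{CJ}n^{-1/(2J)},$$

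*where $C$ does not depend on $J$ or $n$.*

**Proof.** By (4) and (6), the $k$-th cumulant of the stationary $M_j$ is

$$m(s^{jk-1})\int x^k\,\Pi(\mathrm dx)\le\{C(j+1)k\}^{(j+1)k}.$$

Summing over at most $p^p$ partitions gives $\|M_j\|_p\le p\{C(j+1)p\}^{j+1}$ for integers $p\ge1$. Put $p_l=2^{L+1-l}$ for $0\le l\le L$. For $j<2^l$ we have $(j+1)p_l\le2J$. The Burkholder–Davis–Gundy inequality then gives a constant $C_1$ such that

$$\|M_j\|_{p_l},\quad \|m(s^j)-\kappa M_{j+1}\|_{p_l},\quad h^{-1/2}\|Z_{t+h}(s^j)-Z_t(s^j)\|_{p_l}\ \le\ J^{C_12^l}. \tag{9}$$

Let $h_0=1/n$, $q_l=\lceil h_l^{-1/2}\rceil$ and $h_{l+1}=q_lh_l$. Then $\sqrt{h_l}\le h_{l+1}\le2\sqrt{h_l}$, so $h_l\le4n^{-2^{-l}}$ and $q_l\ge4$. Let $G_0=J^{C_1}$ and $G_{l+1}=C_2JG_l^2$, where $C_2$ is a large absolute constant.

We construct, for $j<2^l$, functions $\hat M^l_j(t)$ of the samples in $[t,t+h_l]$ such that

$$\hat M^l_j(t)=M_j(t)+\xi+\zeta,\qquad \mathbb E[\xi\mid\mathcal F_t]=0,\quad\|\xi\|_{p_l}\le G_l\sqrt{h_l},\quad\|\zeta\|_{p_l}\le G_lh_l, \tag{10}$$

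with $\xi$ measurable with respect to $\mathcal F_{t+h_l}$. At every level we take $\hat M^l_0=Y$. This settles $l=0$.

Assume (10) at level $l$. Abbreviate $h=h_l$, $h'=h_{l+1}$, $q=q_l$, $G=G_l$ and $t_k=t+kh$. For $1\le j<2^{l+1}$, write $j=i+i'+1$ with $i,i'<2^l$, and define

$$\hat M_j^{l+1}(t)=\frac1{h'}\sum_{k=1}^{q-3}\big\{\hat M^l_i(t_{k+2})-\hat M^l_i(t_{k-1})\big\}\big\{\hat M^l_{i'}(t_{k+1})-\hat M^l_{i'}(t_k)\big\}.$$

Let $d_k$ be the increment of $Z(s^i)$ over $[t_k,t_{k+1}]$, and let $\xi_k$ be the centered error of $\hat M_i^l(t_k)$. Primes refer to $i'$. All variables with index $k$ are $\mathcal F_{t_{k+1}}$-measurable and centered given $\mathcal F_{t_k}$. Below, $O(\cdot)$ refers to the $L^{p_{l+1}}$ norm, with absolute constants. By Hölder's inequality, the $k$-th product is

$$(d_{k-1}-\xi_{k-1}+d_k+d_{k+1}+\xi_{k+2})(d'_k-\xi'_k+\xi'_{k+1})+O(G^2h^{3/2}).$$

Expanding it gives three kinds of terms.

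- Each type of product with two different indices is a martingale difference sequence in $k$, with terms $O(G^2h)$.
- By (8), $d_kd'_k$ equals $\int_{t_k}^{t_{k+1}}M_j\,\mathrm du$ plus such a martingale difference.
- The remaining terms $d_{k+1}\xi'_{k+1}-d_k\xi'_k$ telescope, with sum $O(G^2h)$.

Sum over $k$ and divide by $h'=qh$. By Burkholder's inequality, the martingale differences contribute a centered term $O(JG^2q^{-1/2})$. The rest is $h'^{-1}\int_t^{t+h'}M_j\,\mathrm du+O(G^2/q+G^2\sqrt h)$. By (9), this time average equals $M_j(t)$, plus a centered term $O(G^2\sqrt{h'})$, plus $O(G^2h')$. Since $1/q\le\sqrt h\le h'$, we obtain (10) at level $l+1$.

Finally, $C_2JG_L=(C_2JG_0)^J\le J^{CJ}$. Set $\check M_j(t)=\hat M_j^L(t-h_L)$, and use (9) and (10). ∎

## Appendix C. Proofs of the upper bounds

### C.1 Averaging increments at quiet times

Define $\check X_t(f)$ by linearity from $\check X_t(s^j)=\check M_j(t)$. Let $\Delta$ be a multiple of $1/n$, with $\Delta\le\tau\le1/2$. The *check times* are the multiples of $\Delta$ in $(4n^{-1/J},\tau]$. Let $e^*$ be the largest error $|\check M_j-M_j|$, for $j<J$, at the check times and one step after them. By **Lemma B1**,

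$$\|e^*\|_2\le(J/\Delta)^{1/2}J^{CJ}n^{-1/(2J)}. \tag{11}$$

Fix a threshold $y$. At each check time, choose polynomials $f_t,g_t$ of degree less than $J$, using the samples up to $t$. Assume that the sums of their absolute coefficients are bounded by a constant, and that

$$s|f_t|+sf_t^2\le g_t\ \text{ on }(0,\infty),\qquad \Delta\,m(g_t)\le y .$$

*Accept* $t$ if $\check X_t(g_t)\le y$, and let $T_1<\dots<T_K$ be the first $K$ accepted times. If $e^*=o_{\mathbb P}(y)$, then on the event that these times exist,

$$\frac1{K\Delta}\sum_{k=1}^K\{\check X_{T_k+\Delta}(f_{T_k})-\check X_{T_k}(f_{T_k})\}=\frac1K\sum_{k=1}^Km(f_{T_k})+O_{\mathbb P}\Big(y+\sqrt{\frac y{K\Delta}}+\frac{e^*}\Delta\Big). \tag{12}$$

To prove (12), first replace $\check X$ by $X$ in the increments, at cost $O(e^*/\Delta)$. Multiply the $k$-th term by the $\mathcal F_{T_k}$-measurable indicator that $T_k$ exists and $X_{T_k}(g_{T_k})\le2y$. With probability tending to one, this removes none of the existing terms. When the indicator is one, (3) gives $\mathbb E[X_{T_k+u}(g_{T_k})\mid\mathcal F_{T_k}]\le3y$ for $u\le\Delta$. The terms $\kappa X(sf)$ in (3) therefore contribute at most $3\kappa y$ in $L^1$. The martingale increments are orthogonal and contribute at most $\sqrt{3y/(K\Delta)}$ in $L^2$.

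### C.2 Proof of Proposition 2(a)

Let $N=\lfloor c_0\sqrt{\log n/\log\log n}\rfloor$, and let $J$ be the least power of two above $2N+5$. Take

$$\tau=1/N,\quad\Delta\asymp N^{-2N},\quad K=\lfloor\tau/(2\Delta)\rfloor,\quad y=N^{N/2},\quad g=2(1+s^{2N+5}).$$

Since $\tau\to0$, deleting the jumps is harmless. If $c_0$ is small, then $J^{CJ}n^{-1/(2J)}\le N^{-4N}$ for large $n$, so $e^*/\Delta=o_{\mathbb P}(1)$ by (11). By (6), $m(s^j)=N^{j+o(N)}$ for $N\le j\le2N+5$. Hence $\Delta\,m(g)\le y$ for large $n$.

Speeds $s\le N^{1/5}$ contribute at most $4N^{(2N+5)/5}Y_t=o_{\mathbb P}(y)$ to $X_t(g)$. For the other speeds, (4) and (5) give

$$\mathbb E\big[1\wedge X_t(g1_{\{s>N^{1/5}\}})\big]\le C\int_{N^{1/5}}^\infty(1+N\log s)\,s^{-1}m(\mathrm ds)\to0 .$$

The expected fraction of rejected check times thus tends to zero. So $K$ times are accepted with probability tending to one.

Apply (12) to $f=s^N,s^{N+1},s^{N+2}$. It estimates $m(f)$ with error $O_{\mathbb P}(N^{N/2})$, which is a relative error of order $N^{-N/2+o(N)}$. By (6),

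$$\frac{m(s^{N+1})}{m(s^N)}=b(N+\omega),\qquad\frac{m(s^{N+2})}{m(s^{N+1})}=b(N+1+\omega).$$

Solve these equations for $b$ and $\omega$, and then recover $a$ from $m(s^N)$. This multiplies the relative errors by at most a fixed power of $N$. All three parameters are therefore estimated with error $O_{\mathbb P}(N^{-N/3})$. Since $N\log N\sim c_0\Lambda_n/2$, the claim for $\omega$ follows. The claim for $\Psi$ follows from (7). ∎

### C.3 Proof of Proposition 3(a)

Let $F_0=\max_{\mathcal K}F<1$, and fix $\varepsilon>0$. Choose $\tau\le1/2$ with $2\mu\tau\le\varepsilon$. An integer $d$ will be chosen below, independently of $n$. Let $J>8d+5$ be a fixed power of two, and take

$$\Delta\asymp n^{-1/(8J)},\qquad K=\lceil\Delta^{-(1-F_0)/2}\rceil,\qquad y=\Delta\sqrt K .$$

By (11), $e^*=O_{\mathbb P}(\Delta^{7/2})$. The error in (12) is then $O_{\mathbb P}(K^{-1/4})$.

**The estimator.** Let $\mathcal Q$ be the compact set of monic polynomials of degree $d$ with all roots in $[0,d]$. Put $g_Q=C_dQ^2(1+s)^{6d+5}$. If $C_d$ is large, then $s|f|+sf^2\le g_Q$ for every $Q\in\mathcal Q$ and every

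$$f\in\{Q^4,\ sQ^4,\ s^2Q^4,\ s(Q^4)',\ s^2(Q^4)'\}.$$

At time $t$, let $Q_t$ be a measurably chosen minimizer of $\check X_t(g_Q)$ over $\mathcal Q$, and take $g_t=g_{Q_t}$.

Suppose that $K$ times are accepted, and put $\varphi=K^{-1}\sum_kQ_{T_k}^4$. Integration by parts in (6) gives

$$\omega\,m(\varphi)-b^{-1}m(s\varphi)=-m(s\varphi'),\qquad \omega\,m(s\varphi)-b^{-1}m(s^2\varphi)=-m(s\varphi)-m(s^2\varphi').$$

By (12), all five integrals are estimated with error $O_{\mathbb P}(K^{-1/4})$. The polynomial $\varphi$ lies in a compact set of nonnegative monic polynomials. By the strict Cauchy–Schwarz inequality, $m(\varphi)m(s^2\varphi)-m(s\varphi)^2$ is therefore bounded away from zero. We can solve for $\omega$ and $b$, and then obtain $a$ from $m(\varphi)$, all with error $O_{\mathbb P}(K^{-1/4})$. This is a negative power of $n$.

**Existence of accepted times.** Call $k\ge0$ a *renewal* if no family born in $(0,k\Delta]$ is alive at time $(k+1)\Delta$. This event belongs to the $\sigma$-field $\mathcal G_k$ generated by the entire paths of the families born up to $k\Delta$. Given a renewal at $k$, later renewals depend only on later births. The renewals thus form a renewal process started at $0$. Let $G$ denote a generic gap, possibly infinite.

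The probability of a renewal at $k$ is

$$v_k=\exp\Big(-\int_\Delta^{(k+1)\Delta}\!\!\int\lambda_s(u)\,m(\mathrm ds)\,\mathrm du\Big).$$

The sequence $v_k$ decreases, and by (2) the sequence $(k+1)^{F_0}v_k$ is nondecreasing. Hence $U_k=\sum_{i\le k}v_i$ satisfies

$$(k+1)^{1-F_0}\le(k+1)v_k\le U_k\le\frac{(k+1)v_k}{1-F_0}.$$

Decomposition at the last renewal gives $\sum_{i\le k}v_i\,\mathbb P(G>k-i)=1$, so $\mathbb P(G>k)\le1/U_k$. The same decomposition gives, for $k\le k'$,

$$\mathbb P(\text{no renewal in }(k,k+k'])\le\frac{U_k}{U_{k'}}\le\frac1{1-F_0}\Big(\frac{k+1}{k'+1}\Big)^{1-F_0}.$$

Take $k'=\lfloor\tau/(4\Delta)\rfloor$ and $k=\lceil t_0/\Delta\rceil$. Fix $t_0\in(0,\tau/4)$ so small that the last bound is at most $\varepsilon$ for large $n$. The next $2K$ gaps have sum exceeding $k'$ with probability at most

$$2K\,\mathbb E[G\wedge k']/k'=O(K\Delta^{1-F_0})\to0 .$$

With probability at least $1-\varepsilon-o(1)$, there are therefore $2K$ renewals $i>k$ for which $(i+1)\Delta$ is a check time.

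The expected number of families born before $0$ and alive at $t_0$ is at most

$$\int s^{-1}m(\mathrm ds)\int\Big(1\wedge\frac{2x}{st_0}\Big)\Pi(\mathrm dx).$$

By (5), this is bounded over $\mathcal K$, and its part with $s>d$ tends to zero uniformly as $d\to\infty$. Choose $d$ so that, with probability at least $1-\varepsilon$, there are at most $d$ such families and their speeds are at most $d$. Some $Q\in\mathcal Q$ then vanishes at all these speeds.

At a renewal $i>k$, only families born in $(i\Delta,(i+1)\Delta]$ contribute to $X_{(i+1)\Delta}(g_Q)$. Their contribution is at most a constant times their integral of $(1+s)^{8d+5}$. This integral is independent of $\mathcal G_i$ and has mean $O(\Delta)$. At each of the $2K$ renewals, the resulting bound exceeds $y/2$ with probability $O(K^{-1/2})$. By Markov's inequality and $e^*=o_{\mathbb P}(y)$, at least $K$ of these check times are accepted, outside a further event of probability $o(1)$.

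Including the deleted jumps, we obtain $\limsup_n\mathcal R_n(n^{-\gamma})\le3\varepsilon$ for every $\gamma<(1-F_0)/(64J)$. The same holds for $\Psi$ by (7). ∎

## Appendix D. Proofs of the lower bounds

### D.1 Hiding additional families

Write $d_{\rm TV}$ for total variation distance, normalized to lie in $[0,1]$.

***Lemma D1*** *Let $A\ge2$ be an integer. There is $C_0\ge3$, depending only on $A$ and $\kappa$, with the following property. Let $N=2^L\ge2$ and $x_*=N^{-N}$. Let $h\in(0,1]$ be a multiple of $1/n$, and let*

$$0<\varepsilon\le\min\{h,\ N^{-C_0N},\ n^{-1/(2N)}\}. \tag{13}$$

*Let $w^0,\dots,w^N$ be independent Feller diffusions started from $x_*$, with speeds $s_i\in[1/A,A]$. Assume that $|s_i-s_j|\ge1/(AN)$ for $1\le i<j\le N$. Let $\mathcal E$ be the event that all $w^i$ stay in $(x_*/2,2x_*)$ during $[0,4h]$.*

*Let $D$ be an independent measure-valued process formed by families born in $(0,h]$ with intensity $\mathrm du\,\varrho(\mathrm ds)\,\mathbb N_s(\mathrm dw)$. Assume that $\varrho$ has all positive moments and that $\varrho(s^j)\le\varepsilon^{12}$ for $-1\le j\le2N$.*

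*Then the laws of $\sum_{i=0}^Nw^i+D(1)$ and $\sum_{i=0}^Nw^i$, sampled at all times $k/n$ with $k\ge1$, satisfy $d_{\rm TV}\le\mathbb P(\mathcal E^c)+\varepsilon$.*

**Proof.** Call a quantity *moderate* if it is at most $N^{CN}$, with $C$ depending only on $A$ and $\kappa$. By taking $C_0$ large, we make each moderate quantity below at most $\varepsilon^{-1/2}$.

*Step 1: construction.* Put

$$S_j=\sum_{i=1}^Ns_i^jw^i+D(s^j),\qquad S=(S_j)_{0\le j<N},\qquad H=(S_{i+j+1})_{0\le i,j<N}.$$

Let $V=(s_i^j)_{0\le j<N,\,1\le i\le N}$ be the Vandermonde matrix. Its norm is moderate. By Lagrange interpolation and the separation of the speeds, so is $\|V^{-1}\|$. The process $D$ contributes a positive semidefinite matrix to $H$, so $H\ge V\,\mathrm{diag}(s_iw^i)V^\top$.

Let $\mathrm{ch}(H)$ be the lower triangular Cholesky factor. While all $w^i$ are positive, the martingale part of $S$ is $\int\mathrm{ch}(H)\,\mathrm dW$ for an $N$-dimensional Brownian motion $W$.

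For $u\in\mathbb R^N$, define

$$\tilde w=V^{-1}(S+u),\qquad\tilde S_j=\sum_{i=1}^Ns_i^j\tilde w^i,\qquad\tilde H=(\tilde S_{i+j+1})=V\,\mathrm{diag}(s_i\tilde w^i)V^\top .$$

Thus $\tilde S_j-S_j=u_j$ for $j<N$.

Let $l(j)$ be the least $l\ge0$ with $j<2^l$. Define barriers and gains by

$$\delta_l=\varepsilon^{\,6+2^{L+2-l}}\quad(0\le l\le L+1),\qquad k_j=\varepsilon^3/\delta_{l(j)}\quad(0\le j<N).$$

Then $\delta_{l+1}^2=\varepsilon^6\delta_l$, $\delta_0=\varepsilon^{6+4N}$, $\delta_L=\varepsilon^{10}$, $\delta_{L+1}=\varepsilon^8$ and $k_j\ge\varepsilon^{-7}$. Let $u$ solve

$$\mathrm du_j=-k_ju_j\,\mathrm dt+\big[\{\mathrm{ch}(\tilde H)-\mathrm{ch}(H)\}\,\mathrm dW\big]_j,\qquad u(0)=0. \tag{14}$$

We stop at $T$, the minimum of $3h$ and the first time at which one of the following occurs:

- (i) one of $w^1,\dots,w^N$ leaves $(x_*/2,2x_*)$;
- (ii) $D(s^j)\ge\varepsilon^{10}$ for some $0\le j\le2N$;
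- (iii) $|u_j|\ge\delta_{l(j)}$ for some $j<N$.

Up to $T$, the vector $\tilde w-w=V^{-1}(u+(D(s^j))_{j<N})$ is at most a moderate multiple of $\varepsilon^{10}$. Hence $\tilde w^i\in(x_*/4,4x_*)$, and $|\tilde S_j-S_j|\le\delta_{L+1}$ for all $j\le2N$. The matrices $H,\tilde H$ and their inverses have moderate norms. In particular, the coefficients of (14) are Lipschitz in $u$ on this region, and the solution exists up to $T$.

*Step 2: the barriers are rarely reached.* Differentiating $H=\mathrm{ch}(H)\mathrm{ch}(H)^\top$ gives the Frobenius norm bound

$$\|\mathrm d\,\mathrm{ch}(H)\|_{\rm F}\le\|H\|^{1/2}\|H^{-1}\|\,\|\mathrm dH\|_{\rm F}.$$

Row $j$ of $\mathrm{ch}(H)$ depends only on the leading block of order $j+1$, whose entries are $S_1,\dots,S_{2j+1}$. Apply the bound to this block along the segment from $H$ to $\tilde H$. It follows that

$$\big|\text{row }j\text{ of }\mathrm{ch}(\tilde H)-\mathrm{ch}(H)\big|\le\text{(moderate)}\cdot\max_{i\le2j+1}|\tilde S_i-S_i|. \tag{15}$$

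If $l=l(j)$, then $2j+1<2^{l+1}$, so the maximum is at most $\delta_{l+1}$. The quadratic variation of $u_j$ therefore has rate at most $v=\varepsilon^{-2}\delta_{l+1}^2=\varepsilon^4\delta_l$.

Put $z=k_ju_j^2/v$. By Itô's formula, the drift of $e^{z/2}$ is at most $\frac12k_j(1-z)e^{z/2}\le k_j/2$. At the barrier, $z=1/\varepsilon$. The probability that coordinate $j$ causes (iii) is thus at most

$$(1+3k_j/2)\,e^{-1/(2\varepsilon)}\le\varepsilon^2,$$

where we used $k_j\le\varepsilon^{-3-4N}$ and the fact that $N$ is moderate.

Next, $D_t(s^j)+(h-t)^+\varrho(s^j)$ is a nonnegative supermartingale with initial value at most $\varepsilon^{12}$. Hence (ii) has probability at most $(2N+1)\varepsilon^2$. Also, by (2), $\mathbb P(D_{2h}\ne0)\le2\varrho(s^{-1})\le2\varepsilon^{12}$.

*Step 3: merging.* On $\{T>2h,\ D_{2h}=0\}$, we have $\tilde w-w=V^{-1}u$ during $[2h,T]$. By (15), the diffusion matrix in (14) then has Frobenius norm at most $\varepsilon^{-1}|u|$. So $\exp(\varepsilon^{-7}t)|u_t|^2$ is a supermartingale on this interval. Since $h\ge\varepsilon$,

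$$\mathbb E\Big[\sum_{i=1}^N|\tilde w^i_{3h}-w^i_{3h}|;\ T=3h,\ D_{2h}=0\Big]\le\varepsilon^{-1}\exp(-\varepsilon^{-6}/2).$$

After $T$, continue each pair $w^i,\tilde w^i$ using the branching property. They share a Feller diffusion started from their minimum, and the larger one receives an independent diffusion started from their difference. This preserves the law of $(w,D)$. On the event just displayed, a difference survives for time $1/n$ with probability at most

$$2An\varepsilon^{-1}\exp(-\varepsilon^{-6}/2)\le\varepsilon^2,$$

by (2) and $n\le\varepsilon^{-2N}$.

Set $e_k=\sum_{i=1}^N(w^i_{k/n}-\tilde w^i_{k/n})+D_{k/n}(1)$. Up to $T$, this equals $-u_0(k/n)$. Outside (i) and an event whose probability is a moderate multiple of $\varepsilon^2$, we have shown that

$$e_0=0,\qquad|e_k|\le\delta_0\ \text{ for all }k,\qquad e_k=0\ \text{ for }k>3hn. \tag{16}$$

*Step 4: the law of $\tilde w$.* Up to $T$, the covariation matrix of $\tilde w$ has rate $V^{-1}\tilde HV^{-\top}=\mathrm{diag}(s_i\tilde w^i)$. Its drift differs from $(-\kappa s_i\tilde w^i)_i$ by $V^{-1}$ applied to the vector with entries

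$$\varrho(s^j)1_{\{t\le h\}}+\kappa(\tilde S_{j+1}-S_{j+1})-k_ju_j .$$

Each entry has absolute value at most $2\varepsilon^3$. The Girsanov kernel that removes this difference therefore has norm at most $\varepsilon^2$, and it vanishes after $T\le3$. By Pinsker's inequality and uniqueness in law for (1), the laws of $(\tilde w^i)_{i\ge1}$ and $(w^i)_{i\ge1}$ are within distance $\varepsilon^2$.

*Step 5: exact agreement of the samples.* We use $w^0$ to absorb the errors $e_k$. Condition on everything constructed so far. When (16) holds, construct two sampled Feller diffusions $w^0,\tilde w^0$ step by step, trying to maintain $\tilde w^0_{k/n}=w^0_{k/n}+e_k$. Otherwise take them equal.

By the branching property, moving the starting point by $e_k$ changes the transition law by at most $\lambda_{s_0}(1/n)|e_k|$. On the event of survival, the next value contains an exponential summand. Shifting this part of the law by $e_{k+1}$ thus changes it by at most $|e_{k+1}|/c_{s_0}(1/n)$.

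Each step can consequently be coupled so that the probability of failure without absorption of $w^0$ is at most $Cn\delta_0$. At most $4hn$ steps are needed, after which the two diffusions are kept equal. The total cost is at most $Cn^2\delta_0\le C\varepsilon^6$. Absorption during these steps implies $\mathcal E^c$, as does (i).

The conditional laws of $w^0$ and $\tilde w^0$ do not depend on the conditioning. Hence $w^0$ is independent of $((w^i)_{i\ge1},D)$, and $\tilde w^0$ is independent of $(\tilde w^i)_{i\ge1}$. Moreover,

$$\sum_{i=0}^Nw^i+D(1)=\sum_{i=0}^N\tilde w^i$$

at every sampling time, outside $\mathcal E^c$ and an event whose probability is a moderate multiple of $\varepsilon^2$. Adding the error from Step 4 completes the proof. ∎

### D.2 Proof of Proposition 2(b)

We use the two-point bound: if the target differs by more than $2\varepsilon$ between two models, then $\mathcal R_n(\varepsilon)\ge(1-d_{\rm TV})/2$.

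**Reduction.** Let $m$ correspond to an interior point of $\mathcal K$, and let $m'$ correspond to a point within a small distance $\eta$. Differentiating (6) gives constants $\omega_0>1$ and $b_0>0$ such that

$$|m-m'|(\mathrm ds)\le C\eta\,s^{\omega_0-1}e^{-s/b_0}\,\mathrm ds. \tag{17}$$

The same bound holds for $|m/a-m'/a'|$. The jump families alive during $[0,1]$ can thus be made identical in the two models, except with probability $O(\eta)$. They are independent of the other families, so it suffices to compare the processes without jumps.

Let $m_0=m\wedge m'$, and let $\varrho$ be $m-m_0$ or $m'-m_0$. By the triangle inequality, it suffices to compare the measures $m_0$ and $m_0+\varrho$. The expected number of $\varrho$-families born before $0$ and alive at time $1/n$ is

$$\int\varrho(\mathrm ds)\int_{1/n}^\infty\lambda_s(u)\,\mathrm du=\int\frac2s\log\frac1{1-e^{-\kappa s/n}}\,\varrho(\mathrm ds)=O(\eta\log n).$$

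Up to this error, only the $\varrho$-families born in $(0,1]$ matter.

**Choice of scales.** Now assume $F>1$ at $m$, and choose $\alpha\in(0,1)$ with $1+3\alpha<F$. The measure $2s^{-1}m(\mathrm ds)$ is absolutely continuous with mass $F$. We can therefore choose $A$ so that it gives mass at least $1+3\alpha$ to every set obtained from $[1/A,A]$ by deleting length at most $2/A$.

Let $N$ be the least power of two above $\sqrt{\log n/\log\log n}$. Take

$$x_*=N^{-N},\qquad h\asymp x_*^{1+\alpha},\qquad\varepsilon=N^{-C_0N},\qquad\eta=N^{-C_3N},$$

with $h$ a multiple of $1/n$. Since $N^2\log N\ge(\frac12-o(1))\log n$, condition (13) holds for large $n$. By (17), $\varrho(s^j)\le\eta N^{CN}\le\varepsilon^{12}$ for $-1\le j\le2N$ if $C_3$ is large. Also $\eta\log n\to0$.

**Enough large families.** Divide $[1/A,A]$ into $(A^2-1)N$ cells of length $1/(AN)$. Call a time *good* if at least $2N$ cells contain the speed of an $m_0$-family of mass at least $2x_*$. By (4) and a union bound over sets of $2N$ cells, for large $n$,

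$$\mathbb P(\text{a given time is not good})\le2^{A^2N}x_*^{1+2\alpha}.$$

At a good time, choosing every other occupied cell gives $N$ families with speeds separated by at least $1/(AN)$. By the branching property, we can split a mass $x_*$ from each of them, and a second such mass from the first. These masses evolve as $w^0,\dots,w^N$ in **Lemma D1**, independently of the remainder.

Up to the minimum of $4h$ and its exit time from $(x_*/2,2x_*)$, each $w^i$ has total drift and quadratic variation $O(hx_*)$. The exponential martingale inequality gives $\mathbb P(\mathcal E^c)\le2(N+1)e^{-cx_*/h}$.

**Adding one block at a time.** Add the $\varrho$-families born in $(ih,(i+1)h]$ successively, for $0\le i<\lceil1/h\rceil$. At step $i$, condition on the $m_0$-process up to time $ih$, and apply **Lemma D1** if that time is good. Adding the same independent remainder to both processes cannot increase their distance. The total distance is therefore at most

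$$\lceil1/h\rceil\Big\{2^{A^2N}x_*^{1+2\alpha}+2(N+1)e^{-cx_*/h}+\varepsilon\Big\}\longrightarrow0 .$$

Thus the laws of the samples under $m$ and $m'$ have distance tending to zero. Since $N\log N\asymp\Lambda_n$, we have $\eta\ge e^{-C\Lambda_n}$. Apply the two-point bound, changing $\omega$ by $\eta$ and enlarging $C$. For $\Psi$, change $a$ by $\eta$ and use (7). ∎

### D.3 Proof of Proposition 3(b)

Take any interior point of $\mathcal K$, and put $\eta=n^{-\gamma/2}$. For the target $\omega$, let $m'=(e^s/s)^\eta m$. For large $n$, this is a gamma model with $\omega'=\omega-\eta$ and parameters within $O(\eta)$ of those of $m$. For the target $\Psi$, let $m'=(1+\eta)m$. In both cases $m'\ge m$, so the reduction in **D.2** requires only one comparison, with $m_0=m$ and $\varrho=m'-m$.

Fix a power of two $N>12/\gamma$ with $N\ge2$. Take $A=2$, $h=1$ and $\varepsilon=n^{-1/(2N)}$. Since $\eta=o(\varepsilon^{12})$, **Lemma D1** applies for large $n$.

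Time $0$ is good with a probability $p_1>0$ that does not depend on $n$. A Feller diffusion of speed $s\le2$ is a time change of one of speed $1$, so $\mathbb P(\mathcal E)\ge p_2>0$ uniformly over the speeds. Hence

$$d_{\rm TV}\le1-p_1p_2+o(1).$$

The targets differ by at least $c\eta$, which exceeds $2n^{-\gamma}$ for large $n$. The two-point bound gives $\liminf_n\mathcal R_n(n^{-\gamma})\ge p_1p_2/2>0$. ∎
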